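# A Short Proof of the Performance Bounds for Data-Driven Quickest Change Detection in (Hidden) Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Sun, Herrera and Zou proposed a kernel CuSum test for an unknown change in a Markov model or a hidden Markov model (HMM). They showed that its average running length (ARL) to false alarm is exponential in the threshold and that its worst-case average detection delay (WADD) is linear in it. This paper derives both bounds, for both models, from one second-moment estimate and two short stopping arguments. No concentration inequality for dependent samples is used. The bounds hold at every threshold and have better constants than the original ones.

## I. Introduction

In quickest change detection (QCD), a data stream is monitored for a change in its law, and the detection delay is traded against the frequency of false alarms [1]–[3]. When the laws are unknown, the log-likelihood ratio in the CuSum test can be replaced by a kernel statistic that compares the stream with reference data. Zhang, Sun, Herrera and Zou [4] do this for uniformly ergodic Markov models and HMMs, using the maximum mean discrepancy (MMD) on non-overlapping blocks. Their main result [4, Theorems 1–4] is that the WADD of this test is at most of the order of the logarithm of its ARL. We give a simpler proof.

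### A. Related Works

For independent samples, Flynn and Yoo [5] obtain an exponential ARL for a kernel CuSum from the boundedness and negative mean of its increments.

For dependent samples, the analyses known to us go through a concentration inequality for the process. Chen, Tang and Gupta [6] treat Markov chains with a Hoeffding inequality for uniformly ergodic chains and a union bound. Chen, Gupta, Sun and Shroff [7] extend that approach to mixing processes. Both study variants of the test in [4], and their bounds are for large thresholds.

In [4], the ARL bound for Markov models uses the McDiarmid inequality for Markov chains of [8], an integration of the tail bound, and a decomposition of the CuSum into excursions. HMMs require a second layer of concentration. The WADD bound groups the blocks into epochs, applies Markov's inequality in each epoch, and tunes the epoch length.

The tools used below are known. Expanding the squared MMD into covariances is due to Chérief-Abdellatif and Alquier [9, Lemma 7.1] and is also used in [4], [6], [7]. The delay argument is Wald's [10]. The false alarm argument is the Shiryaev–Roberts supermartingale, in the form given by Shin, Ramdas and Rinaldo [11, Section 2].

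### B. Major Contributions

We observe that concentration inside a block is unnecessary. The MMD of a whole block is a single random variable in $[0,\sqrt2]$. A bound on its conditional mean, which the delay analysis needs anyway, therefore also controls its exponential moment. The dependence of the samples then enters only once, in Proposition 1, and hidden states cost nothing extra.

Our estimate of that mean is smaller than the one in [4] by a constant factor. This margin makes our ARL exponent larger than the original one over the whole range of offsets allowed there.

Two misprints in [4] have to be addressed. One is in the stopping time (Section III). The other is in a constant of its Theorem 2, which is false for some parameters if read literally (Appendix B).

## II. Problem Formulation

*Hidden Markov Models:* The states $\{X_t\}_{t\ge1}$ form a Markov chain on $\mathcal X$ with transition kernel $P$ and arbitrary initial law. Given the states, the observations $X'_t$ are drawn independently from $P'(\cdot\mid X_t)$. At an unknown time $\tau$, the pair $(P,P')$ is replaced by $(Q,Q')$. An independent reference sequence $\{Y_t,Y_t'\}_{t\ge1}$ follows $(P,P')$ throughout.

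*Markov Models:* These are the special case $X'_t=X_t$ and $Y'_t=Y_t$.

Let $\mathcal F_t$ be generated by all states and observations of both sequences up to time $t$, with $\mathcal F_0$ trivial. Write $\mathbb E_\tau$ for expectation with a change at $\tau$, and $\mathbb E_\infty$ for expectation with no change. For a stopping time $T$,

$$\mathrm{ARL}(T)=\mathbb E_\infty[T],\qquad \mathrm{WADD}(T)=\sup_{\tau\ge1}\operatorname{ess\,sup}\mathbb E_\tau[(T-\tau)^+\mid\mathcal F_{\tau-1}].$$

As in [4], the kernels are uniformly ergodic. That is, $P$ has an invariant law $\pi_P$, and there are $R_P<\infty$ and $\lambda_P\in(0,1)$ with

$$|P^t(A\mid x)-\pi_P(A)|\le R_P\lambda_P^t\quad\text{for all }x,\ A,\ t\ge0.\tag{1}$$

The same holds for $Q$. The case $t=0$ is also used in [4], in its covariance bounds at lag one. Applied to a point inside $A$ and a point outside $A$, it gives $R_P,R_Q\ge1/2$.

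### A. Maximum Mean Discrepancy

Let $k$ be a measurable positive definite kernel on $\mathcal X\times\mathcal X$ with $0\le k\le1$. A law $F$ has the embedding $\mu_F=\int k(z,\cdot)\,F(dz)$ in the reproducing kernel Hilbert space, and the MMD is

$$D(F,G)=\|\mu_F-\mu_G\|.$$

It satisfies the triangle inequality. Every inner product $\langle\mu_F,\mu_G\rangle=\iint k\,dF\,dG$ lies in $[0,1]$, so $0\le D\le\sqrt2$.

## III. Markov Models

Fix a block size $m\ge2$. For $t\ge1$, block $t$ consists of the times $m(t-1)+1,\dots,mt$. Put $\mathcal G_t=\mathcal F_{mt}$. Let $F^t_X$ be the empirical law of the $m-1$ pairs $(X_i,X_{i+1})$ inside block $t$, and define $F_Y^t$ likewise. Let $\widetilde\pi_P$ and $\widetilde\pi_Q$ be the stationary laws of such a pair.

For an offset $0<\sigma<D(\widetilde\pi_P,\widetilde\pi_Q)$ and a threshold $c>0$, the test of [4] is

$$S_t=D(F^t_X,F^t_Y)-\sigma,\qquad W_t=\max_{1\le i\le t}\sum_{j=i}^tS_j,$$

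$$N=\inf\{t\ge1:W_t>c\},\qquad T(c)=mN.\tag{2}$$

The alarm is raised at the end of a block. (In [4], blocks are numbered from zero, and this time is printed as $mt+t$ in place of $mt+m$.)

Let $\rho_P=R_P\lambda_P/(1-\lambda_P)$, and set

$$b_P=\sqrt{\frac{3+2\rho_P}{m-1}},\qquad a_P=\sqrt{\frac{2+4R_P+4\rho_P}{m-1}}.$$

Define $b_Q$ and $a_Q$ in the same way, and put

$$b=b_P+b_Q,\qquad a=a_P+a_Q,\qquad d=D(\widetilde\pi_P,\widetilde\pi_Q)-\sigma.$$

Here $a_P,a_Q$ are the constants of [4], which we need only for comparison. Since $R_P\ge1/2$, we have $(m-1)a_P^2\ge4+4\rho_P$. Hence $b_P\le\frac{\sqrt3}{2}a_P$ and $a_P\ge2/\sqrt m$. The same holds for $Q$, so

$$b\le a,\qquad a_P-b_P\ge\frac{2-\sqrt3}{\sqrt m}\ge\frac1{4\sqrt m}.\tag{3}$$

The only property of the model that we use is Proposition 1, proved in Appendix A. It says that if block $t$ of either sequence is generated by $P$, then its empirical law $F^t$ satisfies

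$$\mathbb E[D(F^t,\widetilde\pi_P)\mid\mathcal G_{t-1}]\le b_P,\tag{4}$$

and likewise with $Q$ in place of $P$.

We begin with the delay.

**Theorem 1.** *If $d>b$, then for every $c>0$,*

$$\mathrm{WADD}(T(c))\le m+\frac{m(c+d)}{d-b}.$$

*Proof.* Let $r=\lceil\tau/m\rceil$ be the block containing $\tau$. For $t>r$, put

$$\Delta_t=D(F^t_X,\widetilde\pi_Q)+D(F^t_Y,\widetilde\pi_P)\ge0.$$

The triangle inequality gives $S_t\ge d-\Delta_t$, and (4) gives $\mathbb E_\tau[\Delta_t\mid\mathcal G_{t-1}]\le b$.

Let $K$ be the first $j\ge1$ with $S_{r+1}+\dots+S_{r+j}>c$. Then $N\le r+K$, so $(T(c)-\tau)^+\le m+mK$. Fix an integer $\ell\ge1$ and put $L=\min(K,\ell)$. The first $L-1$ of these increments sum to at most $c$, so

$$d(L-1)\le c+\sum_{j=1}^{\ell}\mathbf 1_{\{L\ge j\}}\Delta_{r+j}.$$

The event $\{L\ge j\}$ belongs to $\mathcal G_{r+j-1}$, which contains $\mathcal F_{\tau-1}$. Taking conditional expectations, $x=\mathbb E_\tau[L\mid\mathcal F_{\tau-1}]$ satisfies $d(x-1)\le c+bx$. Thus $x\le(c+d)/(d-b)$. Let $\ell\to\infty$. ∎

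Theorem 1 of [4] requires $d>a$, which its proof uses to make its tuning parameter positive. In that range, $b\le a$ shows that our bound is at most

$$\frac{mc}{d-a}+2m+\frac{a}{d-a}\,m\ \le\ \frac{(a+d+2\sqrt{ad})\,mc}{(d-a)^2}+2m+\frac{a+\sqrt{ad}}{d-a}\,m.\tag{5}$$

The right side is the bound stated there.

We turn to false alarms.

**Theorem 2.** *If $q_*=4(\sigma-2b_P)>0$, then for every $c>0$,*

$$\mathrm{ARL}(T(c))\ge m\exp(q_*c).$$

*Proof.* We use Hoeffding's lemma [12]: a random variable $U$ with values in an interval of length $\sqrt2$ satisfies

$$\log\mathbb Ee^{qU}\le q\,\mathbb EU+q^2/4.$$

(The second derivative in $q$ of the left side is the variance of a law on that interval, so it is at most $1/2$.)

The increment $S_t$ lies in $[-\sigma,\sqrt2-\sigma]$. By the triangle inequality and (4), $\mathbb E_\infty[S_t\mid\mathcal G_{t-1}]\le2b_P-\sigma=-q_*/4$. Therefore

$$\mathbb E_\infty[e^{q_*S_t}\mid\mathcal G_{t-1}]\le\exp(-q_*^2/4+q_*^2/4)=1.$$

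Put $V_0=0$ and $V_t=e^{q_*W_t}$. Then

$$V_t=\max(V_{t-1},1)\,e^{q_*S_t}\le(V_{t-1}+1)\,e^{q_*S_t},$$

so $V_t-t$ is a supermartingale. Stopping it at $\min(N,\ell)$ gives

$$e^{q_*c}\,\mathbb P_\infty(N\le\ell)\le\mathbb E_\infty[V_{\min(N,\ell)}]\le\mathbb E_\infty[N].$$

If $\mathbb E_\infty[N]=\infty$, there is nothing to prove. Otherwise, letting $\ell\to\infty$ gives $\mathbb E_\infty[N]\ge e^{q_*c}$. ∎

Theorem 2 of [4] assumes $h=\sigma-2a_P>0$. It asserts $\mathrm{ARL}(T(c))\ge me^{qc}$ for every $q>0$ such that

$$\sqrt{\pi/\Gamma}\;q\cdot\exp\!\Big(-qh+\frac{q^2}{4\Gamma}\Big)\le1.\tag{6}$$

Here $\Gamma$ is an explicit constant, and $0<\Gamma\le1/m$ once its misprint is corrected (Appendix B).

Our theorem implies this assertion for *every* $\Gamma\in(0,1/m]$. One of the two factors in (6) must be at most $1$, so either $q\le\sqrt{\Gamma/\pi}$ or $q\le4h\Gamma$. In both cases, (3) gives

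$$q\le4h+\frac1{\sqrt m}<4h+8(a_P-b_P)=q_*.\tag{7}$$

Finally, suppose that $2b_P<\sigma<D(\widetilde\pi_P,\widetilde\pi_Q)-b$. For any fixed admissible $\sigma$, this holds when $m$ is large enough. Given $\psi>m$, take $c=q_*^{-1}\log(\psi/m)$. Then $\mathrm{ARL}\ge\psi$ and $\mathrm{WADD}=\mathcal O(\log\psi)$, which is the order of the lower bound of Lai [3].

## IV. Hidden Markov Models

For HMMs, the test (2) is run on the observed pairs $(X'_i,X'_{i+1})$ and $(Y'_i,Y'_{i+1})$, with an offset $\sigma'$. Let $\widetilde\pi'_P$ and $\widetilde\pi'_Q$ be the stationary laws of an observed pair, and put $d'=D(\widetilde\pi'_P,\widetilde\pi'_Q)-\sigma'$. The constants $a,b,a_P,b_P$ are those of the hidden chains.

**Theorem 3.** *Let $c>0$. If $d'>b$, then*

$$\mathrm{WADD}(T(c))\le m+\frac{m(c+d')}{d'-b}.$$

*If $q'_*=4(\sigma'-2b_P)>0$, then $\mathrm{ARL}(T(c))\ge m\exp(q'_*c)$.*

*Proof.* The proofs of Theorems 1 and 2 use only the triangle inequality, the bound $0\le D\le\sqrt2$, and (4). Proposition 1 gives (4) for HMMs with the same constants. ∎

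Inequality (5), with $d'$ in place of $d$, now gives Theorem 3 of [4].

Theorem 4 of [4] assumes $h'=\sigma'-2a_P>0$. Its exponent $q'$ satisfies (6) with $h'$ in place of $h$, with right side $1/2$, and with $\Gamma$ replaced by

$$\Gamma'=\frac{\Gamma}{(1+\sqrt{2m\Gamma})^2}.$$

Since $\Gamma'<1/(2m)$ for every $\Gamma>0$, inequality (7) gives $q'<q'_*$. That theorem therefore follows whatever the positive value of $\Gamma$.

## V. Conclusion

The delay and false alarm guarantees of [4] both follow from a bound on the conditional mean of the MMD error in one block. Wald's argument turns this bound into a linear WADD. Boundedness of the MMD and the Shiryaev–Roberts supermartingale turn it into an exponential ARL. The resulting constants improve on those of [4], although we do not claim that their dependence on the block size is optimal.

## Appendix

### A. Proposition 1 and Proof

We state the result for HMMs, which include Markov models.

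**Proposition 1.** *Let $s\ge0$. Suppose that the emissions at times $s+1,\dots,s+m$ follow $P'$, and that the transitions between these times follow $P$. Let $F$ be the empirical law of the pairs $Z_i=(X'_{s+i},X'_{s+i+1})$, $1\le i\le m-1$. Then*

$$\mathbb E[D(F,\widetilde\pi'_P)\mid\mathcal F_s]\le b_P.$$

*The same holds for the reference sequence, and with $(Q,Q')$ in place of $(P,P')$.*

*Proof.* Write $n=m-1$, $\nu=\widetilde\pi'_P$ and $\mu=\mu_\nu$. Set $\delta_0=\delta_1=1$, and $\delta_l=R_P\lambda_P^{l-1}$ for $l\ge2$.

Let $1\le p<j\le n$. Given $\mathcal F_{s+p}$, the state $X_{s+j}$ has law $P^{j-p}(\cdot\mid X_{s+p})$. The pair $Z_j$ is then drawn from that state through a fixed Markov kernel, which maps $\pi_P$ to $\nu$. So (1) gives, for every measurable $f$ with values in $[0,1]$,

$$\Big|\mathbb E[f(Z_j)\mid\mathcal F_{s+p}]-\int f\,d\nu\Big|\le R_P\lambda_P^{j-p}.\tag{8}$$

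This is a bound on the conditional law of $Z_j$, so $f$ may depend on $\mathcal F_{s+p}$.

Put $\xi_i=k(Z_i,\cdot)-\mu$. For $i\le j$, the reproducing property gives

$$\langle\xi_i,\xi_j\rangle=\Big[k(Z_i,Z_j)-\int k(Z_i,\cdot)\,d\nu\Big]+\Big[\int\mu\,d\nu-\mu(Z_j)\Big].$$

The functions $k(Z_i,\cdot)$ and $\mu$ take values in $[0,1]$, so each bracket is at most $1$. When $j\ge i+2$, apply (8) with $p=i+1$ to the first bracket. When $j\ge2$, apply (8) with $p=1$ to the second. By symmetry, for all $i,j$,

$$\mathbb E[\langle\xi_i,\xi_j\rangle\mid\mathcal F_s]\le\delta_{|i-j|}+\delta_{\max(i,j)}.$$

Sum over all ordered pairs $(i,j)$. The term $\delta_0$ occurs $n$ times. For $1\le l\le n$, the term $\delta_l$ occurs $2(n-l)+(2l-1)=2n-1$ times. Since $\sum_{l\ge1}\delta_l=1+\rho_P$,

$$\mathbb E[D(F,\nu)^2\mid\mathcal F_s]=\frac1{n^2}\sum_{i,j}\mathbb E[\langle\xi_i,\xi_j\rangle\mid\mathcal F_s]\le\frac{n+2n(1+\rho_P)}{n^2}=b_P^2.$$

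Jensen's inequality completes the proof. ∎

### B. The Constant $\Gamma$

This appendix is used only to compare Theorem 2 with the statement in [4]. Drop the subscript $P$, and let

$$\zeta=\inf\{i\ge1:2R\lambda^i<1\},\qquad\theta=(2R\lambda^\zeta)^{1/\zeta}\in(0,1).$$

Appendix C of [4] defines

$$\Gamma=\frac{(1-\max(\lambda,u^{-1/4}))^2}{128\,mR\chi B},\qquad B=\frac5{\log u}+8MR\chi,\qquad\chi=\frac{\theta^{1-\zeta}}{1-\theta/2},$$

$$M=\frac{(2R-1)\chi}{1-(2R)^{-1/\zeta}}+\frac{1-\theta^{-\zeta}}{1-\theta^{-1}}+\frac{2\theta^{a-\zeta}}{1+\theta}.$$

We have $\chi\ge1$. Also $M\ge1$, because its middle term is at least $1$ and its other terms are nonnegative.

The formula for $\Gamma$ comes from the main theorem of [8], whose hypotheses require $u>1$. For **any** $u>1$, the numerator of $\Gamma$ is at most $1$ and $B\ge4$. Hence $0<\Gamma\le1/(256m)$, and (7) applies.

The value printed in [4] is $u=(1+\theta/2)^{-1}<1$, which is the misprint. With that value, $\Gamma$ is negative or undefined when $B\le0$. The numerator is below $1/80$, so $\Gamma\le1/m$ whenever $B\ge1/5000$, and (7) again applies.

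In the remaining window $0<B<1/5000$, the printed statement can fail. Let the pre-change samples be independent fair bits and the post-change samples be constant. Take $k(z,z')=\mathbf 1_{\{z=z'\}}$, $\sigma=1/2$ and $m=1001$. Then (1) holds with $R=1$ and any $\lambda\in(0,1/2)$, and $h\ge0.3$.

As a function of $\lambda$, the quantity $B$ is continuous. It tends to $-\infty$ as $\lambda\to0$ and to $96-5/\log(3/2)>0$ as $\lambda\to1/2$. So $\Gamma$ takes arbitrarily large values. For large $\Gamma$, the exponent $q=2h\Gamma$ satisfies (6), and the printed statement would force an infinite ARL. The ARL is finite, however, because each block independently has $S_t=\sqrt2-1/2$ with probability at least $4^{-m}$.
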